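# Sharp Rates for Reinforcement Learning via Nonparametric Smoothing without a Lipschitz Bound on the Policies

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jiang, Hu, Wang, and Wu (2025) learn to control an ordinary differential equation from noisy data by smoothing $m$ states at each step. They prove convergence of value functions, without a rate, over policies with a fixed Lipschitz constant $M$. We find the exact rate, show that this uniform convergence persists precisely when $M=o(\log m)$, and then remove the restriction on policies. Our main theorem concerns stabilizable control-affine models whose noise enters through the control channel, such as their pendulum. For a short enough smoothing window, the optimal policy of the smoothed process, used unchanged on the noise-free system, has regret above $u/m$ only on a set of initial states of measure $O(e^{-cu})$. The errors in the optimal value and in the actions obey the same bound. The rate $1/m$ is optimal in the worst case, and the exponentially small exceptional set is unavoidable.

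*Key words and phrases:* Convergence rate, Liouville's formula, nonparametric smoothing, optimal policy, regret, reinforcement learning, small noise, value function.

## 1. Introduction

Reinforcement learning (RL) seeks a good policy through interaction with a system. Physical systems are naturally modeled by an ordinary differential equation (ODE), and Doya (2000) developed temporal-difference learning directly for such models. Because observations are noisy, Jiang et al. (2025) keep the ODE as the target but draw the data from a stochastic differential equation (SDE). They average $m$ noisy increments at each step and learn from the resulting smoothed process.

Their main result, Theorem 4, states that the value functions, optimal value functions, and optimal policies of the smoothed process converge to those of the ODE. It gives no rate, and it admits only policies with a fixed Lipschitz constant. The restriction matters because optimal policies of ODE models often jump: a pendulum must be swung either to the left or to the right.

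Smoothing divides the noise variance by $m$, so the closest theory is that of vanishing viscosity, with viscosity $\nu\asymp1/m$. The classical rate for optimal values is $\sqrt\nu$ (Fleming, 1964; Bardi and Capuzzo-Dolcetta, 1997), and expansions hold where the limit is regular (Fleming, 1971). The rate $\nu$ is known in $L^1$ (Camilli et al., 2023). For uniformly convex Hamiltonians, which require control of every state direction, Chaintron and Daudin (2025) and Cirant and Goffi (2025) obtained the sharp uniform rate $\nu\log(1/\nu)$; see also Qi (2026).

These rates do not bound the reward that a policy learned with noise collects without noise. Indeed, such a policy can fail at some initial states however small the noise is. Mohamed et al. (2020) study the opposite transfer, from the ODE to the SDE. Kunisch and Vásquez-Varas (2023) construct feedbacks that converge in $L^p$ over initial states, starting from the true value function.

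This paper first gives the sharp rate in Theorem 4 of Jiang et al. (2025) under their assumptions. It then bounds the regret of the unrestricted optimal policy at rate $1/m$ with an exponential tail. For the smoothed process, this one bound yields both the $L^1$ order and the uniform order quoted above, without control of every direction. To our knowledge, the regret bound and the exponential tail are new even when every direction is controlled.

Section 2 reviews the framework. Section 3 treats general Lipschitz models. Section 4 presents the main theorem and the lower bounds, and Section 5 applies the theorem to the pendulum. Section 6 concludes. The proofs follow in the Supplementary Materials.

## 2. Brief review of RL with noisy data

### 2.1 The deterministic and stochastic models

States lie in $\mathbb R^d$ and actions in $\mathcal A\subset\mathbb R^p$. The true model and its noisy version are

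$$dX_t=b(X_t,\alpha_t)\,dt, \tag{2.1}$$

$$d\check X_t=b(\check X_t,\alpha_t)\,dt+\sigma(\check X_t,\alpha_t)\,dW_t. \tag{2.2}$$

Given a discount rate $\beta>0$, a control $\alpha$ earns $\int_0^\infty e^{-\beta t}r(X_t,\alpha_t)\,dt$. For $X_0=x$, let $V_0^\pi(x)$ be the reward of the feedback $\alpha_t=\pi(X_t)$, and let $V_0^*(x)$ be the supremum over all locally integrable controls. The *regret* of $\pi$ is $V_0^*-V_0^\pi$. We write $\mathrm{Lip}_M$ for the $M$-Lipschitz policies.

### 2.2 The smoothed process

Fix a sampling step $\delta$ and a window $h=m\delta\le1$. Given a state $x$ and an action $a$, run (2.2) from $x$ with $a$ held fixed, and move to

$$\Psi(x,a)=x+\frac1m\sum_{j=1}^mK_j\big(\check X_{j\delta}-\check X_{(j-1)\delta}\big). \tag{2.3}$$

The kernel weights satisfy $0\le K_j\le\bar K$ and $\sum_jK_j=m$. The choice $K_j\equiv1$ is formula (4.9) of Jiang et al. (2025), with exact samples in place of simulated ones.

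One update moves the state by about $\delta b$, so we count it as $\delta$ units of ODE time. Jiang et al. label the $k$th update by $kh$. The case $b\equiv1$, $\sigma=0$ shows that $k\delta$ is the label under which their formula tracks the ODE.

Put $\gamma=e^{-\beta\delta}$ and $w=(1-\gamma)/\beta$, so that $\gamma\delta\le w\le\delta$. A Borel policy generates $Y_0=x$ and $Y_{k+1}=\Psi(Y_k,\pi(Y_k))$, with fresh noise at each step. Define

$$\tilde V^\pi(x)=\mathbb E\sum_{k\ge0}\gamma^kw\,r(Y_k,\pi(Y_k)),\qquad \tilde V^*(x)=\sup_\pi\tilde V^\pi(x).$$

Our rates involve the function

$$\rho_\Lambda(u)=\int_0^\infty e^{-\beta t}\min\{1,ue^{\Lambda t}\}\,dt.$$

As $u\to0$, it has order $u$ if $\Lambda<\beta$, order $u\log(1/u)$ if $\Lambda=\beta$, and order $u^{\beta/\Lambda}$ if $\Lambda>\beta$. Positive constants $c$ and $C$ never depend on $m$ or $h$.

## 3. Asymptotic theory for Lipschitz models

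The following conditions are no stronger than those of Jiang et al. (2025), whose policies take values in a fixed bounded set.

**Assumptions**

(A1) $\mathcal A$ is compact, and $\sigma$ and $r$ are bounded and Lipschitz.

(A2) $|b(x,a)-b(x',a')|\le L|x-x'|+L_a|a-a'|$, where $L>0$.

**Theorem 1.** *Assume (A1)–(A2). Let $\epsilon=m^{-1/2}+h^{1/2}$ and $C_x=C(1+|x|)^{1/2}$, with $C$ free of $M$.*

*(a) For $0\le M\le m$ and $\Lambda=L+L_aM$,*

$$\sup_{\pi\in\mathrm{Lip}_M}|\tilde V^\pi(x)-V_0^\pi(x)|\le C_x\,\rho_\Lambda\big((1+M)\epsilon\big).$$

*(b) We have $|\tilde V^*(x)-V_0^*(x)|\le C_x\rho_L(\epsilon)$. Moreover, let $\pi$ be any Borel policy and let $\Theta$ be the penalty (S.1) with $M=0$. Let $y(x)$ maximize $\tilde V^\pi(y)-\Theta(x,y)$ to within $w\epsilon$. The policy $\pi^\sharp(x)=\pi(y(x))$, with each action held for time $\delta$, satisfies*

$$V_0^{\pi^\sharp}(x)\ge\tilde V^\pi(x)-C_x\rho_L(\epsilon).$$

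**Remark 1.** Suppose that $mh\le1$, which includes the regime $mh\to0$ of Jiang et al. For fixed $M$, part (a) gives the rate $m^{-1/2}$, $m^{-1/2}\log m$, or $m^{-\beta/(2\Lambda)}$. The same bound holds for the optimal values over $\mathrm{Lip}_M$, and twice the bound holds for the loss of an optimal policy within that class. By dominated convergence, the bound tends to zero whenever $M=o(\log m)$.

**Remark 2.** Part (b) competes with all controls at every initial state, but it modifies the learned policy. The modification adapts the extremal shift of Krasovskii and Subbotin (1988); see also Clarke et al. (1997) and, for stochastic models, Averboukh (2016). The three regimes of $\rho_\Lambda$ reflect the classical Hölder regularity of discounted value functions (Bardi and Capuzzo-Dolcetta, 1997).

## 4. Asymptotic theory for the unrestricted optimal policy

### 4.1 Regret with an exponential tail

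We now leave the optimal policy unmodified. As in condition (3.12) of Jiang et al. (2025), the drift is affine in the action and the action cost is convex.

**Assumptions**

(B1) $b(x,a)=f(x)+Ga$, where $f\in C^2$ has bounded first and second derivatives. The matrices $G$ and $\sigma$ are constant, and either $\sigma=G$ or $\sigma$ is invertible.

(B2) $r(x,a)=r_0(x)-r_1(a)$, where $r_0\in C^2$ is bounded together with its first two derivatives. The set $\mathcal A$ is open and convex, $r_1\in C^2(\mathcal A)$ has compact sublevel sets, and $D^2r_1\ge c_0I$ with $c_0>0$.

(B3) In suitable linear coordinates, there are a matrix $\Gamma$ and a number $\mu<\beta/2$ such that $z^\top(Df(x)-G\Gamma)z\le\mu|z|^2$ for all $x$ and $z$.

After linear changes of the action and the Brownian motion, the case $\sigma=G$ covers every injective $G$ with the same range as $\sigma$. Condition (B3) expresses stabilizability. It holds for every $\beta$ when $G$ is invertible, and for every $G$ when $\beta>2\sup|Df|$.

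Fix $\ell>\beta/2$ such that all solutions of (2.1) satisfy

$$|X_t|\le Ce^{\ell t}\Big(1+|X_0|+\int_0^te^{-\ell u}|\alpha_u|\,du\Big), \tag{4.1}$$

and put $\eta=\rho_\ell(\sqrt h)$. Gronwall's inequality always provides such an $\ell$, so $\eta=O(h^c)$. If $f$ is bounded, we may take $\ell<\beta$, and then $\eta=O(\sqrt h)$.

Let $\tilde\pi$ be the policy that is optimal for the smoothed process from every state, and let $X_t(x)$ solve (2.1) under $\tilde\pi$. Let

$$\pi_0^*(x)=\arg\max_a\{r(x,a)+\nabla V_0^*(x)\cdot b(x,a)\}$$

be the greedy policy of the true model. We measure the value error, the regret, and the action error together:

$$\mathcal E(x)=|\tilde V^*(x)-V_0^*(x)|+\{V_0^*(x)-V_0^{\tilde\pi}(x)\}+\int_0^\infty e^{-\beta t}|\tilde\pi-\pi_0^*|^2(X_t(x))\,dt.$$

**Theorem 2.** *Assume (B1)–(B3). There is $h_0>0$ such that the following holds for all $h\le h_0$ and all $m$. The policy $\tilde\pi$ exists and is unique, bounded, and Lipschitz. The function $V_0^*$ is Lipschitz, so $\mathcal E$ is defined almost everywhere. For each ball $\mathcal B$, there is a function $Z\ge0$ with*

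$$\int_{\mathcal B}e^{Z(x)}dx\le C$$

*such that the following bounds hold for almost every $x\in\mathcal B$.*

*(a) If $\sigma=G$, then*

$$\mathcal E(x)\le C\Big\{\frac{1+Z(x)}m+\eta\Big\}.$$

*(b) If $\sigma$ is invertible, $G$ is arbitrary, and $h\le m^{-2}$, then*

$$\mathcal E(x)\le C\big\{m^{-2/5}+\sqrt{Z(x)/m}+\eta\big\}.$$

*The constants depend on $r_0$ only through the bounds in (B2).*

**Corollary 1.** *In case (a), let $m\ge2$ and choose $h$ so that $\eta=O(1/m)$. Then*

$$\mathrm{Leb}\{x\in\mathcal B:\mathcal E(x)>u/m\}\le Ce^{-cu}\quad(u\ge0),\qquad \sup_{\mathcal B}|\tilde V^*-V_0^*|\le C\frac{\log m}m.$$

*The average of $\mathcal E$ over any ball of radius $\varrho\le1$ in $\mathcal B$ is at most $C\{1+\log(1/\varrho)\}/m$.*

**Remark 3.** Each unit of ODE time uses $m$ units of observation time, whatever $h$ is. A smaller $h$ therefore requires only faster sampling. In both cases of Theorem 2, for large $m$ and small $h$, the set on which the regret exceeds a fixed level has measure at most $Ce^{-cm}$.

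**Remark 4.** The idea of the proof is as follows. Noise adds value at a rate of about $m^{-1}\operatorname{tr}(\sigma^\top D^2\tilde V^*\sigma)$, and the ODE forgoes this gain. When $\sigma=G$, the same trace is controlled by the divergence of the closed-loop drift. A trajectory can thus lose $u/m$ only if the flow multiplies volume around it by about $e^{cu}$, and there is room for this only on a set of measure $e^{-cu}$.

Chaintron and Daudin (2025) compare a Laplacian with a divergence along a Fokker–Planck flow. We make the comparison along the noise-free flow, where it can be exponentiated. Volume arguments for almost all trajectories also appear in Rantzer (2001).

### 4.2 Lower bounds

**Theorem 3.** *Let $d=p=1$, $\sigma=1$, $K_j\equiv1$, and $mh\le1$, with $m$ large.*

*(a) Let $\mathcal A=[-1,1]$, $b=Lx+a$, and $r=\min\{|x|,1\}$. For fixed $M\ge0$,*

$$\sup_{\pi\in\mathrm{Lip}_M}|\tilde V^\pi(0)-V_0^\pi(0)|\ge c\,\rho_{L+M}(m^{-1/2}).$$

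*If $M\ge\kappa\log m$ for a fixed $\kappa>0$, the supremum is bounded away from zero.*

*In (b) and (c), let $\mathcal A=\mathbb R$, $b=a$, $r_1=a^2/2$, and $\beta=1$.*

*(b) For a small constant $A>0$ and $r_0(x)=Am^{-1}\cos(\sqrt m\,x)$, the regret of $\tilde\pi$ is at least $c/m$ wherever $\sin^2(\sqrt m\,x)\ge1/2$.*

*(c) For $r_0(x)=-\cos x$, the regret of $\tilde\pi$ at $0$ is at least $3/40$. For $1\le u\le cm$, it is at least $u/m$ whenever $|x|\le m^{-1}e^{-Cu}$.*

**Remark 5.** Part (a) shows that the rate and the condition $M=o(\log m)$ in Remark 1 are exact. With $\mathcal A=\{0\}$, it also shows that the value bound in Theorem 1(b) is exact. The rewards in (b) satisfy (B2) uniformly in $m$, so $1/m$ is the exact worst-case order of the mean regret. By (c), the set on which the regret is of order one can have measure $e^{-\Theta(m)}$.

## 5. Application to the pendulum task

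The task of Jiang et al. (2025) has dynamics

$$d\theta_t=\omega_tdt,\qquad d\omega_t=(-0.01\,\omega_t+9.8\sin\theta_t+\alpha_t)\,dt+\sigma\,dW_t.$$

The state reward is $r_0=\cos\theta$. The convex cost that produces their arctangent policy is a positive multiple of $-\log\cos\{\pi a/(2\alpha_{\max})\}$ on $|a|<\alpha_{\max}$. After rescaling the action, (B1) holds with $\sigma=G$, and so does (B2).

In the coordinates $(\theta,\theta+\omega)$, we have $z^\top Df\,z\le-z_1^2+C|z_1z_2|+Cz_2^2$. Hence (B3) holds with $\mu=0$ and $\Gamma=(0,k)$ for large $k$. Since $|\omega_t|\le|\omega_0|+C\int_0^t(1+|\alpha_u|)du$, condition (4.1) holds for every $\ell>0$. Corollary 1 therefore applies with $h\le m^{-2}$, for every discount rate, noise level, and torque limit.

At the hanging rest state, symmetry and uniqueness force $\tilde\pi$ to apply no torque, so the noise-free pendulum never moves. If the initial state is instead uniform on a disk of radius $m^{-k}$ about that state, for any fixed $k$, the expected regret is $O(m^{-1}\log m)$.

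## 6. Concluding remarks

Uniform convergence over policies breaks down once their Lipschitz constants reach order $\log m$. Nevertheless, the optimal policy transfers to the true model without any such constraint, outside an exponentially small set of initial states.

Like Theorem 4 of Jiang et al. (2025), our results concern exact value functions and do not include the estimation error of a particular learning algorithm. We do not claim that the exponent $2/5$ in Theorem 2(b) is sharp. It remains open whether Theorem 2 extends to state-dependent $G$ and $\sigma$, and whether smoother models admit mean regret of smaller order than $1/m$.

## Supplementary Materials

### S1. Proof of Theorem 1

Let $c_1=1+\max_a|b(0,a)|/L$, so that $|b(x,a)|\le L(c_1+|x|)$. Put $n(x)=\epsilon(c_1+|x|)^{1/2}$ and

$$D(x,y)=(|x-y|^2+\epsilon^2)^{1/2}+C_0n(x),\qquad \Theta(x,y)=C_1\rho_\Lambda\big((1+M)D(x,y)\big). \tag{S.1}$$

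**Lemma 1.** *Let $X$ solve (2.1) from $x$ under a control $\alpha$. Set $x'=X_\delta$ and $J=\int_0^\delta e^{-\beta t}r(X_t,\alpha_t)dt$. Let $\tau$ be independent of $W$, with density $e^{-\beta t}/w$ on $[0,\delta]$. Let $a$ be a function of $\tau$ with $|a-\alpha_\tau|\le M|y-X_\tau|$, and put $Y'=\Psi(y,a)$. For suitable $C_0,C_1\ge1$ free of $M\le m$,*

$$|J-w\,\mathbb Er(y,a)|+\gamma\,\mathbb E\Theta(x',Y')\le\Theta(x,y).$$

*Proof.* Write $D=D(x,y)$, and suppose first that $D\le1$. Then $|x-y|\le1$, $\epsilon\le n(x)\le1$, and $h(1+|x|)\le n(x)$. We have

$$x'=x+\delta\,\mathbb Eb(X_\tau,\alpha_\tau)+O\big(\delta^2(1+|x|)\big).$$

Since $\Lambda\delta\le Ch$,

$$|b(X_\tau,\alpha_\tau)-b(y,a)|\le\Lambda|X_\tau-y|\le\Lambda|x-y|+Cn(x).$$

Within the window, $\mathbb E|\check X_t-y|\le Cn(x)$. Consequently $x'-Y'=z-N+e$, where $z$ is deterministic, $|z|\le e^{\Lambda\delta}|x-y|$, and $\mathbb E|e|\le C\delta n(x)$. Here $N$ is the stochastic integral in (2.3) plus $\delta\{b(y,a)-\mathbb Eb(y,a)\}$. It is centered, with $\mathbb E|N|^2\le C\delta\epsilon^2$. Jensen's inequality gives

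$$\mathbb E(|x'-Y'|^2+\epsilon^2)^{1/2}\le e^{\Lambda\delta}(|x-y|^2+\epsilon^2)^{1/2}+C\delta n(x).$$

Also $n(x')\le e^{L\delta/2}n(x)$. Taking $C_0\ge2C/L$ yields $\mathbb ED(x',Y')\le e^{\Lambda\delta}D$. As $\rho_\Lambda$ is concave and nondecreasing,

$$\mathbb E\Theta(x',Y')\le C_1\rho_\Lambda\big(e^{\Lambda\delta}(1+M)D\big).$$

This also holds when $D>1$, because the right side is then the maximum of $C_1\rho_\Lambda$.

In either case, the identity $J=w\,\mathbb Er(X_\tau,\alpha_\tau)$ and (A1) give $|J-w\,\mathbb Er(y,a)|\le C_1w\min\{1,(1+M)D\}$. The lemma follows from $\rho_\Lambda(u)\ge w\min\{1,u\}+\gamma\rho_\Lambda(e^{\Lambda\delta}u)$. ∎

By concavity, $\Theta(x,x)\le C_x\rho_\Lambda((1+M)\epsilon)$. Iterating Lemma 1 with $\alpha_t=\pi(X_t)$ and $a=\pi(y)$ proves (a).

For (b), take $M=0$. Iterating with $a=\alpha_\tau$ matches any ODE control, to within $\Theta(x,x)$, by a randomized control of the smoothed process. With compact actions, a bounded continuous reward, and weakly continuous transitions, a stationary Borel policy is optimal among all such controls (Bertsekas and Shreve, 1978). Hence $V_0^*(x)\le\tilde V^*(x)+\Theta(x,x)$.

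Next, let $F(x)=\sup_y\{\tilde V^\pi(y)-\Theta(x,y)\}$, a bounded function. Apply Lemma 1 with $y=y(x)$ and $\alpha\equiv a=\pi(y)$. Since $\tilde V^\pi(y)=w\,r(y,a)+\gamma\mathbb E\tilde V^\pi(Y')$,

$$F(x)-w\epsilon\le J+\gamma\,\mathbb E\{\tilde V^\pi(Y')-\Theta(x',Y')\}\le J+\gamma F(x').$$

Iteration gives $V_0^{\pi^\sharp}(x)\ge F(x)-\epsilon/\beta\ge\tilde V^\pi(x)-C_x\rho_L(\epsilon)$. Taking the supremum over $\pi$ gives the remaining inequality for the optimal values. ∎

### S2. Proof of Theorem 2 and Corollary 1

We use the coordinates of (B3) and Frobenius norms, and decrease $h_0$ as needed. Adding constants, assume that $0\le r_0\le R$ and $\min r_1=0$. Write $G=\sigma\Sigma$, with $\Sigma=I$ in case (a).

Let $K_t=K_j$ on $((j-1)\delta,j\delta]$. Write $m^{-1}\int_0^hK_tdW_t=s\xi$, where $\xi$ is standard normal and $0<s^2\le\bar K\delta/m$. Then

$$\Psi(x,a)=x+\delta Ga+s\sigma\xi+\frac1m\int_0^hK_tf(\check X_t)\,dt,$$

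which makes sense for all $a\in\mathbb R^p$. Let $\bar\Psi$ be the update when $W\equiv0$. For every Brownian path, Gronwall's inequality gives

$$\Psi_x=I+\delta\bar F+O(\delta h),\qquad\Psi_a=\delta G+O(\delta h),\qquad D^2\Psi=O(\delta), \tag{S.2}$$

$$|\Psi-\bar\Psi-s\sigma\xi|\le C\delta\sup_{t\le h}|W_t|,\qquad|\bar\Psi-x-\delta b(x,a)|\le C\delta h|b(x,a)|, \tag{S.3}$$

$$|\Psi(x+Gz,a)-\Psi(x,a+z/\delta)|\le Ch|z|. \tag{S.4}$$

Here $\bar F$ is an average of values of $Df$. In (S.4), only the integral terms differ, and the two paths stay within $Cm|z|$ of each other.

For a bounded continuous $V$, put

$$U(x,a)=\mathbb EV(\Psi(x,a)),\qquad \mathcal TV(x)=\max_{a\in\mathcal A}\{w\,r(x,a)+\gamma U(x,a)\}.$$

The maximum is attained by (B2). The operator $\mathcal T$ is a contraction, so the iterates $V^{(n)}=\mathcal T^n0$ converge uniformly to its fixed point. They take values in $[0,R/\beta]$.

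**Lemma 2.** *There are constants $N_1,N_2$ and a compact set $\mathcal A_0\subset\mathcal A$ with the following properties. If $V$ is an iterate or the fixed point, then $V$ is $N_1$-Lipschitz, $V+N_2|x|^2/2$ is convex, and the maximizers in $\mathcal TV$ lie in $\mathcal A_0$.*

*Proof.* By (S.2) and (B3), there are $0\le\mu'<\beta/2$ and $L'$ such that

$$|(\Psi_x-\Psi_a\Gamma)z|\le(1+\mu'\delta)|z|,\qquad|\Psi_xz|\le(1+L'\delta)|z|.$$

Set

$$r_*=(R+1)(1+2L'/\beta),\qquad \kappa=1+\sup|\nabla r_0|+|\Gamma|\max_{r_1\le r_*}|\nabla r_1|,\qquad N_1=2\kappa(R+1)/\beta.$$

We show that $\mathcal T$ preserves the inequality $|\nabla V|+\kappa V\le N_1$ a.e. among nonnegative Lipschitz functions. By continuity, this inequality bounds the local Lipschitz constant of $V$ at every $y$ by $N_1-\kappa V(y)$.

The function $\mathcal TV$ is Lipschitz. Let it be differentiable at $x$, with maximizer $a$. If $r_1(a)\le r_*$, use the action $a-\Gamma z$ at $x+z$, and let $z\to0$ along $-\nabla\mathcal TV(x)$. Adding $\kappa\mathcal TV(x)$ to the resulting bound and using $V\ge0$ gives

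$$|\nabla\mathcal TV|+\kappa\mathcal TV\le w\kappa(1+R)+\gamma(1+\mu'\delta)N_1\le N_1.$$

If $r_1(a)>r_*$, use the action $a$ at $x+z$ instead. Then

$$|\nabla\mathcal TV|+\kappa\mathcal TV\le w\kappa(1+R-r_*)+(1+L'w)N_1=N_1.$$

This proves the Lipschitz bound.

It follows that $U$ is $C\delta$-Lipschitz in $a$, so maximizers satisfy $|\nabla r_1(a)|\le C$. By strong convexity they lie in a fixed sublevel set $\mathcal A_0$. We enlarge $\mathcal A_0$ to contain the maximizer of $q\cdot Ga-r_1(a)$ for every $|q|\le N_1$.

Finally, suppose that $V+N_2|x|^2/2$ is convex. Then at each $y$ there is a subgradient $q$, with $|q|\le N_1$, such that

$$V(y')\ge V(y)+q\cdot(y'-y)-N_2|y'-y|^2/2\quad\text{for all }y'. \tag{S.5}$$

For $|z|$ below a fixed threshold, use the actions $a\mp\Gamma z$ at $x\pm z$. By (S.2), and (S.5) at $y=\Psi(x,a)$,

$$\mathcal TV(x+z)+\mathcal TV(x-z)-2\mathcal TV(x)\ge-\{C\delta+\gamma(1+\mu'\delta)^2N_2\}|z|^2,$$

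with $C$ free of $N_2$. Since $\gamma(1+\mu'\delta)^2\le1-c\delta$, the choice $N_2=C/c$ closes the induction. Both properties pass to the uniform limit. ∎

Unless stated otherwise, $V$ now denotes the fixed point.

**Lemma 3.** *The maximizer $\tilde\pi(x)$ in $\mathcal TV(x)$ is unique and is $C\sqrt h/\delta$-Lipschitz in $x$. Put $v(x)=b(x,\tilde\pi(x))$, $\bar\Psi=\bar\Psi(x,\tilde\pi(x))$, and*

$$S(x)=D_u^2\big|_{u=0}\,\mathbb EV(\bar\Psi+\sigma u+s\sigma\xi)+N_2\sigma^\top\sigma.$$

*Then $S\ge0$, and*

$$U(x,\tilde\pi(x))\le V(\bar\Psi)+s^2\operatorname{tr}S(x)+C\delta\sqrt h\quad\text{for every }x, \tag{S.6}$$

$$\operatorname{tr}(\Sigma^\top S\Sigma)\le C\operatorname{div}v+C'(1+m\sqrt h)\quad\text{a.e.} \tag{S.7}$$

*Proof.* Replacing $a$ by $a+z$ has the same effect as replacing $W_t$ by $W_t+t\Sigma z$. By the Cameron–Martin formula, $U$ is smooth in $a$, with

$$U_a=\Sigma^\top\mathbb E[V(\Psi)W_h],\qquad U_{aa}=\Sigma^\top\mathbb E[V(\Psi)(W_hW_h^\top-hI)]\,\Sigma. \tag{S.8}$$

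Subtracting the constant $V(\bar\Psi(x,a))$ and using (S.3) gives $|U_{aa}|\le C\delta\sqrt h$. Thus

$$Q:=\frac{wD^2r_1-\gamma U_{aa}}{\gamma\delta}$$

satisfies $Q\ge c_0I/2$ on $\mathcal A$ and $Q\le CI$ on $\mathcal A_0$. The maximizer is therefore unique. By (S.8), $U_a$ is $C\sqrt h$-Lipschitz in $x$, which gives the stated Lipschitz bound. These arguments also apply to each iterate.

The function $V+N_2|\cdot-\bar\Psi|^2/2$ is convex, so $S\ge0$. Let $\phi(t)$ be its mean at the point $\bar\Psi+t\sigma\xi$. Then $\phi$ is convex, and the heat equation gives $\phi'(s)=s\operatorname{tr}S$. Hence

$$\mathbb EV(\bar\Psi+s\sigma\xi)-V(\bar\Psi)\le\phi(s)-\phi(0)\le s^2\operatorname{tr}S.$$

Together with (S.3), this proves (S.6).

The shift from $W_t$ to $W_t+tu$ changes $s\xi$ by $\delta u$. Therefore

$$\mathbb E[V(\bar\Psi+s\sigma\xi)(W_hW_h^\top-hI)]=\delta^2(S-N_2\sigma^\top\sigma).$$

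Compare this with (S.8), using (S.3) and $h^{3/2}/\delta=m\sqrt h$. We obtain

$$\delta^{-2}U_{aa}(x,\tilde\pi(x))=\Sigma^\top S\Sigma+O(1+m\sqrt h). \tag{S.9}$$

By (S.4) and (S.8), the first-order condition at $x+Gz$ reads

$$w\nabla r_1(\tilde\pi(x+Gz))=\gamma U_a\big(x,\tilde\pi(x+Gz)+z/\delta\big)+O(h^{3/2}|z|).$$

Where $\tilde\pi$ is differentiable, letting $z\to0$ gives $Q\,D\tilde\pi\,G=\delta^{-2}U_{aa}+O(m\sqrt h)$. By (S.9),

$$\operatorname{div}v=\operatorname{div}f+\operatorname{tr}(D\tilde\pi\,G)=\operatorname{tr}(Q^{-1}\Sigma^\top S\Sigma)+O(1+m\sqrt h).$$

Since $Q^{-1}\ge cI$ and $S\ge0$, this proves (S.7). ∎

Iterating the Bellman equation shows that $\tilde V^\pi\le V$ for every Borel policy, with equality everywhere exactly when $\pi=\tilde\pi$. Thus $V=\tilde V^*$.

The next lemma is needed only in case (b). Its proof uses an auxiliary function in the manner of Bernstein's method.

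**Lemma 4.** *In case (b), for $1\le\lambda\le m^{2/5}$,*

$$\operatorname{tr}S\le C\lambda\operatorname{tr}(\Sigma^\top S\Sigma)+Cm/\lambda.$$

*Proof.* In this proof $V$ is an iterate, and hats refer to $\mathcal TV$. By induction and the implicit function theorem, each iterate is $C^2$ with bounded derivatives. Put $H=D^2V+N_2I\ge0$ and

$$\Phi=\operatorname{tr}H-\lambda\operatorname{tr}(G^\top HG)+C_1(m/\lambda)|\nabla V|^2.$$

Fix $x$ and evaluate $\Psi$ at the maximizing action. Let $\bar H=\mathbb EH(\Psi)$, $t=\operatorname{tr}\bar H$, and $g=\operatorname{tr}(G^\top\bar HG)$. Differentiating $\mathcal TV$ twice and using (S.2) gives

$$\hat H=\gamma\,\mathbb E[\Psi_x^\top H(\Psi)\Psi_x]+\gamma\delta PQ^{-1}P^\top+O(\delta),\qquad P=U_{xa}/\delta=\bar HG+O(1+ht).$$

We have $|\bar HG|^2\le gt$ and, by the Cauchy–Schwarz inequality, $\mathbb E|H(\Psi)G|\le\sqrt{gt}$. Hence

$$\operatorname{tr}\hat H\le\gamma t+C\delta(1+t+gt+h^2t^2), \tag{S.10}$$

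$$\operatorname{tr}(G^\top\hat HG)\ge\gamma g+c\delta g^2-C\delta(1+\sqrt{gt}+h^2t^2).$$

Next, $\nabla\hat V=\gamma\mathbb E\nabla V(\Psi)+O(\delta)$. The Cameron–Martin formula gives

$$\mathbb E[\nabla V(\Psi)W_h^\top]=\delta\{\bar H\sigma+O(1+ht)\},$$

and $|\bar H\sigma|\ge ct$ because $\sigma$ is invertible. Bessel's inequality, applied to the constant $1$ and the coordinates of $W_h/\sqrt h$, now yields

$$|\nabla\hat V|^2\le\gamma\,\mathbb E|\nabla V(\Psi)|^2-c\delta t^2/m+C\delta.$$

Combine the three estimates. Young's inequality removes $g$ by means of the term $-c\lambda g^2$, and leaves

$$\frac{\hat\Phi(x)-\gamma\mathbb E\Phi(\Psi)}\delta\le C\Big(t+\lambda+\lambda t^{2/3}+\lambda h^2t^2+\frac{t^2}\lambda\Big)+\frac{C_1}\lambda(Cm-ct^2).$$

Suppose that $t\ge C_2m/\lambda$ with $C_2\ge1$. Then $t\ge C_2\max\{\sqrt m,\lambda^{3/2}\}$, and each term in the first bracket is at most $t^2/\lambda$. Choosing $C_2$ and then $C_1$ large makes the right side negative.

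If instead $t<C_2m/\lambda$, then $\delta t\le C$ and $g\le Ct$. In this case (S.10) gives $\hat\Phi(x)\le C_3m/\lambda$ directly.

Taking $C_3\ge dN_2$, we conclude by induction that $\Phi\le C_3m/\lambda$ for every iterate. In particular,

$$\operatorname{tr}H\le\lambda\operatorname{tr}(G^\top HG)+C_3m/\lambda.$$

By uniform convergence, $S$ is the limit of $\sigma^\top\mathbb EH(\bar\Psi+s\sigma\xi)\,\sigma$ along the iterates, with $\bar\Psi$ as in Lemma 3. The lemma follows. ∎

We now prove the theorem. Let $x\in\mathcal B$ and $\zeta(y)=\sqrt h(1+|y|)$. Define $T$ by $\sqrt h\,e^{\ell T}=1$. If $\int_0^\infty e^{-\beta t}|\alpha_t|^2dt\le C$, then (4.1), $\ell>\beta/2$, and the Cauchy–Schwarz inequality give $|X_t|\le Ce^{\ell t}$. For such controls,

$$\sup_{t\le T}\zeta(X_t)\le C,\qquad\delta+e^{-\beta T}+\int_0^Te^{-\beta t}\zeta(X_t)\,dt\le C\eta. \tag{S.11}$$

*Step 1: comparison of $V_0^*$ with $V$.* For $a\in\mathcal A_0$, (S.3) gives

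$$\mathbb E\Psi(y,a)-y=\delta b(y,a)+O(\delta\zeta),\qquad\mathbb E|\Psi(y,a)-y|^2\le C\delta(m^{-1}+\zeta^2).$$

Insert (S.5) into $V(y)\ge w\,r(y,a)+\gamma U(y,a)$ and divide by $w$. For every subgradient $q$ at $y$,

$$\beta V(y)\ge r(y,a)+q\cdot b(y,a)-C(m^{-1}+\zeta+\zeta^2). \tag{S.12}$$

This holds for all $a\in\mathcal A$, because the right side is maximized in $\mathcal A_0$.

Since $V_0^*\ge0$, it suffices to consider controls with nonnegative reward. These satisfy $\int_0^\infty e^{-\beta t}r_1(\alpha_t)dt\le R/\beta$, so (S.11) applies. At almost every $t$, (S.5) forces $\frac d{dt}V(X_t)=q\cdot\dot X_t$ for each subgradient $q$ at $X_t$. Integrate (S.12) against $e^{-\beta t}$ up to $T$, and bound the later reward by $Re^{-\beta T}/\beta$. This gives

$$V_0^*(x)\le V(x)+C(m^{-1}+\eta). \tag{S.13}$$

*Step 2: comparison of $V$ with $V_0^{\tilde\pi}$.* Let $X_t(\cdot)$ be the flow of $v$. Since $\delta\,\mathrm{Lip}(v)\le C\sqrt h$, we have $|X_\delta(y)-y-\delta v(y)|\le C\delta\zeta(y)$. The Bellman equation, (S.3), and (S.6) imply

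$$V(y)-\gamma V(X_\delta(y))\le w\,r(y,\tilde\pi(y))+C\delta\{m^{-1}\operatorname{tr}S(y)+\zeta(y)\}.$$

Put $y=X_t(x)$, multiply by $e^{-\beta t}/\delta$, and integrate over $[0,T]$. The left side becomes

$$\frac1\delta\Big(\int_0^\delta-\int_T^{T+\delta}\Big)e^{-\beta t}V(X_t)\,dt\ge V(x)-C(\delta+e^{-\beta T}).$$

The reward is bounded for actions in $\mathcal A_0$, and $w/\delta=1+O(\delta)$. By (S.11),

$$V(x)\le V_0^{\tilde\pi}(x)+\frac Cm\int_0^Te^{-\beta t}\operatorname{tr}S(X_t(x))\,dt+C\eta. \tag{S.14}$$

*Step 3: the volume estimate.* The flow of a Lipschitz field consists of bi-Lipschitz homeomorphisms and obeys Liouville's formula (see, for example, Ambrosio and Crippa, 2014):

$$\mathrm{Leb}(X_t(\mathcal B))=\int_{\mathcal B}j_t(x)\,dx,\qquad j_t(x)=\exp\int_0^t\operatorname{div}v(X_u(x))\,du.$$

By Fubini's theorem, almost every trajectory spends zero time in any given null set. Also $\mathrm{Leb}(X_t(\mathcal B))\le Ce^{d\ell t}$ by (4.1). Define

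$$I(x)=\int_0^Te^{-\beta t}\operatorname{div}v(X_t(x))\,dt=\int_0^\infty\beta e^{-\beta t}\log j_{t\wedge T}(x)\,dt.$$

Jensen's inequality gives

$$\int_{\mathcal B}e^{I(x)-d\ell/\beta}dx\le\int_0^\infty\beta e^{-\beta t}e^{-d\ell t}\int_{\mathcal B}j_{t\wedge T}(x)\,dx\,dt\le C.$$

Thus $Z=\max\{I,0\}$ satisfies $\int_{\mathcal B}e^Z\le C$. By (S.7), for almost every $x$,

$$\int_0^Te^{-\beta t}\operatorname{tr}(\Sigma^\top S\Sigma)(X_t(x))\,dt\le C\{1+m\sqrt h+Z(x)\}. \tag{S.15}$$

In case (a), $\Sigma=I$. Combining (S.13)–(S.15) with $V_0^{\tilde\pi}\le V_0^*$ bounds the first two terms of $\mathcal E$ as claimed.

In case (b), Lemma 4 bounds these terms by $C\{\lambda(1+Z)/m+1/\lambda+\eta\}$. Take $\lambda=\min\{m^{2/5},\sqrt{m/(1+Z)}\}$. If this is less than one, the claim holds because both terms are bounded.

*Step 4: the action error.* Using the same control from two states shows that $V_0^*$ is continuous. By Step 3, as $m\to\infty$ with $h=m^{-2}$, it is the local limit in measure of $N_1$-Lipschitz functions. It is therefore $N_1$-Lipschitz.

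At a point $y$ of differentiability, holding an action fixed for a short time gives $\beta V_0^*(y)\ge\max_a\{r(y,a)+\nabla V_0^*(y)\cdot b(y,a)\}$. By strong concavity in $a$,

$$\beta V_0^*(y)-\nabla V_0^*(y)\cdot v(y)-r(y,\tilde\pi(y))\ge\frac{c_0}2|\tilde\pi(y)-\pi_0^*(y)|^2.$$

For almost every $x$, the discounted integral of the left side along $X_t(x)$ equals the regret. The third term of $\mathcal E$ is thus at most $2/c_0$ times the second. This proves Theorem 2. ∎

In Corollary 1, the tail bound follows from Markov's inequality. By Jensen's inequality, the average of $Z$ over a ball of radius $\varrho$ is at most $C+d\log(1/\varrho)$, which gives the last assertion. The uniform bound follows by taking $\varrho=1/m$ in a larger ball, because $\tilde V^*-V_0^*$ is $2N_1$-Lipschitz. ∎

### S3. Proof of Theorem 3

*(a)* The classes increase with $M$, so let $M$ be fixed or equal to $\kappa\log m$. Take $\pi(x)=\max\{-1,\min\{1,Mx\}\}$, for which $V_0^\pi(0)=0$. Solving the linear SDE gives

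$$Y_{k+1}=Y_k+\delta'\{LY_k+\pi(Y_k)\}+s'\xi_k,\qquad\delta'\ge\delta,\quad\delta/m\le s'^2\le C\delta/m,$$

with independent standard normal $\xi_k$.

Let $\Lambda=L+M$, and let $k_0$ be the first index with $|Y_k|>1/M$, taken to be infinite if $M=0$. Up to $k_0$, the process agrees with the Gaussian chain $Y'_{k+1}=(1+\Lambda\delta')Y'_k+s'\xi_k$. Since $\Lambda\delta\log m\to0$, for $k\delta\ge1/\Lambda$ we have

$$\operatorname{Var}Y'_k\ge\frac{(1+\Lambda\delta)^{2k}-1}{3\Lambda m}\ge c\min\Big\{1,\frac{e^{2\Lambda k\delta}}{\Lambda m}\Big\}. \tag{S.16}$$

Suppose by symmetry that $Y_{k_0}>1/M$. By the exponential martingale inequality, with conditional probability at least $1-e^{-cm/M}\ge1/2$, the next $n$ noise terms sum to at least $-1/(2M)-n\delta/4$ for every $n$. Above $1/(2M)$, the drift per step is at least $\delta/2$. On this event, induction gives $Y_{k_0+n}\ge1/(2M)+n\delta/4$ for all $n$.

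For fixed $M$, it follows that $\mathbb E\min\{|Y_k|,1\}\ge c\,\mathbb E\min\{|Y'_k|,1\}$. Summing with (S.16) gives $\tilde V^\pi(0)\ge c\rho_\Lambda(m^{-1/2})$.

For $M=\kappa\log m$, (S.16) shows that $k_0\delta\le1/\kappa+1$ with probability tending to one. With probability at least $1/4$, the reward then equals one from time $1/\kappa+5$ onward.

*(b)* Multiply states and actions by $\sqrt m$ and rewards by $m$. The update becomes $y+\delta a+\sqrt\delta\,\xi$, and the reward becomes $A\cos y-a^2/2$. The optimal value $V$ is $A$-Lipschitz. Since the maximizer is unique, the envelope theorem and the first-order condition give

$$V'(y)=-wA\sin y+\gamma\,\mathbb EV'(Y_1),\qquad w\tilde\pi(y)=\gamma\delta\,\mathbb EV'(Y_1).$$

Hence $|\tilde\pi|\le A$ and $\mathbb E\sin Y_k=e^{-k\delta/2}\sin y+O(Ak\delta)$. Iterating the first identity shows, for $\delta\le A$, that

$$\tilde\pi(y)=-\tfrac23A\sin y+O(A^2).$$

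By Taylor expansion, an ODE control with $|\alpha_t|\le A$ and $\alpha_t=Az+O(A^2(1+t))$, where $|z|\le1$, earns

$$A\cos y-A^2(z\sin y+z^2/2)+O(A^3).$$

The feedback $\tilde\pi$ has $z=-\frac23\sin y$, whereas a constant control achieves $z=-\sin y$. The regret is therefore at least $A^2\sin^2y/18-CA^3$. Fix $A$ small and undo the scaling.

*(c)* The constant control $1/2$ earns $-37/40$ from $0$, so $\Delta:=V_0^*(0)+1\ge3/40$. Symmetry and uniqueness give $\tilde\pi(0)=0$. The regret at $0$ is therefore $\Delta$.

Let $P_t$ denote convolution with the centered normal density of variance $t$, and let $s^2=\delta/m$. Taking $a=0$ in the Bellman equation gives $P_{s^2}V-V\le2\delta$, and so $P_{2s^2}V-P_{s^2}V\le2\delta$. The measure $V''+N_2$ is nonnegative. For $s^2\le t\le2s^2$, the density of variance $t$ is at least $2^{-1/2}$ times that of variance $s^2$. The heat equation then gives

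$$2\delta\ge\frac12\int_{s^2}^{2s^2}(P_tV)''dt\ge\frac{s^2}2\Big\{\frac{(P_{s^2}V)''+N_2}{\sqrt2}-N_2\Big\}.$$

Thus $|(P_{s^2}V)''|\le Cm$. The first-order condition is $w\tilde\pi(x)=\gamma\delta(P_{s^2}V)'(x+\delta\tilde\pi(x))$, and $(P_{s^2}V)'(0)=0$. For small $h$, these imply $|\tilde\pi(x)|\le Cm|x|$.

If $|x|\le m^{-1}e^{-Cmt}$, the trajectory therefore stays in $[-1/m,1/m]$ until time $t$. Both $r_0$ and $V_0^*$ are $1$-Lipschitz, so

$$V_0^{\tilde\pi}(x)\le-(1-e^{-t})+e^{-t}V_0^*(0)+1/m,\qquad V_0^*(x)\ge V_0^*(0)-1/m.$$

The regret is at least $(1-e^{-t})\Delta-2/m$. Take $t=2(u+2)/(\Delta m)$, which is at most one when $1\le u\le cm$. ∎
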